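# Localization Transition and the Limits of Optimal PCA in Block-Structured Spiked Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the inhomogeneous spiked Wigner model with a fixed number of blocks, Mergny, Ko and Krzakala proved that PCA on a transformed matrix correlates with the signal as soon as the signal-to-noise ratio $\theta$ exceeds one. We determine how many blocks this method can tolerate when they form a $d$-dimensional lattice. For an $N\times N$ matrix with $K$ blocks, there is a second phase transition, at $K\asymp N^{d/4}$ if $d\le3$ and at $K\asymp N/\log N$ if $d\ge4$. With fewer blocks, the squared overlap tends to $1-1/\theta$. With more blocks, it tends to zero for every $\theta$, and this persists under bounded changes of the weights and arbitrary changes of the diagonal correction. For $d\le3$ the failure sets in while the outlier is still at one and another polynomial-time estimator still approaches $1-1/\theta$.

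## 1. Introduction

In the spiked Wigner model, an eigenvalue leaves the bulk at the same signal strength at which its eigenvector becomes informative. This is the BBP transition [3], and it is the basis of most spectral methods for low-rank estimation. We show that the two events come apart when the noise has a spatial structure, and we find the scale at which this happens in every dimension.

**Settings and open questions —** One observes
$$Y=\frac{xx^\top}{\sqrt N}+H\odot\Delta^{\odot1/2},$$
where $H$ is a symmetric Gaussian matrix and the variance profile $\Delta$ is constant on the blocks of a partition into $K$ groups. With $\Sigma=\Delta^{\odot-1}$, Pak, Ko and Krzakala [19] proposed to estimate $x$ by the top eigenvector of
$$\tilde Y=Y\odot\Sigma-\frac1{\sqrt N}\operatorname{Diag}(\Sigma\mathbf 1).$$
For fixed $K$, Mergny, Ko and Krzakala [17] identified the signal-to-noise ratio as the top eigenvalue $\theta$ of a $K\times K$ matrix $\Omega_K$. If $\theta>1$, then $\tilde Y/\sqrt N$ has an outlier at one, whose eigenvector has a positive overlap with $x$. They left general variance profiles for future work.

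We study the simplest profiles in which $K$ grows and the couplings stay of order one. The blocks are the sites of a torus of side $L$, and only entries within a block or between neighbouring blocks are observed.

**Our contributions —**

1. We prove that the fixed-$K$ overlap persists for $K\ll N^{d/4}$ if $d\le3$, and for $K\ll N/\log N$ if $d\ge4$.
2. We prove a matching lower bound in every dimension. Beyond these scales the overlap vanishes for every $\theta$, and for a whole class of reweighted matrices.
3. For $d\le3$ and $N^{d/4}\ll K\ll N/\log N$, we show that the outlier remains at one and that the signal is efficiently recoverable. The optimality of PCA on $\tilde Y$ therefore does not extend to general profiles.

**Other related works —** Bandeira, Cipolloni, Schröder and van Handel [4] proved the eigenvalue transition independently, in a nonasymptotic form that allows $K$ to grow. They leave a nonasymptotic overlap estimate for general block profiles open (Remark 2.13 there). Their Theorem 2.9 gives the overlap when the spectral gap of the mean dominates the error terms. In our setting, comparing the gap with an operator-norm error requires blocks of size at least $L^4$, whereas the true threshold is $\max(L^{4-d},\log L)$.

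De and Kunisky [10] proved low-degree lower bounds for profiles with bounded $\Sigma$, and suggested that $\tilde Y$ might remain optimal quite generally. Our profiles have unbounded $\Sigma$, so they limit this suggestion without contradicting their theorems. For deformations of *fixed* rank, the BBP transition of Gaussian band matrices holds at every superlogarithmic bandwidth [2, 12]. Here the profile also multiplies the signal, which then has rank $K$.

The closest work is by Chakraborty and Luh [7], who found a localization transition for the leading eigenvectors of one-dimensional band random graphs. They also obtain the critical limit and the localized profile, which we do not. Their scale comes from the same comparison between a gap and a fluctuation as ours. Their noise is negligible against the mean in operator norm, while ours is not. More importantly, we treat all dimensions, including $d=2,3$, where the associated continuum operator needs renormalization [14], and the critical dimension $d=4$. The special role of dimension four for band tails is classical in physics [6].

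Our lower bound uses a coupling in the spirit of Chatterjee [8]. The positive result combines a continuity argument of the kind used for the lace expansion [21] with derivative estimates and Gaussian concentration, as in [13, 15]. Aligning the signs of local estimates is familiar from synchronization on grids [1, 11]. We use it only to show that the failure belongs to PCA and not to the problem.

## 2. Main Theoretical Results

### 2.1 Assumptions and Notations

Fix $d\ge1$ and $\theta=\beta^2$ with $\beta>0$. Let $\mathbb T=(\mathbb Z/L\mathbb Z)^d$, with sup-distance $|a-b|$. There are $K=L^d$ blocks $B_a$, $a\in\mathbb T$, each of size $n=n(L)\ge1$, so $N=nK$. Limits are taken as $L\to\infty$, in probability for random quantities.

Let $P_{aa}=1/2$, let $P_{ab}=1/(4d)$ for nearest neighbours, and let $P_{ab}=0$ otherwise. We take
$$\Sigma_{ij}=\theta KP_{ab}\qquad(i\in B_a,\ j\in B_b),$$
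where $\Sigma_{ij}=0$ means that the entry is unobserved. In the notation of [17], $\Omega_K=\theta P$ and $\lambda_1(\Omega_K)=\theta$.

The matrix $H$ is GOE, with off-diagonal variance one. The $x_i$ are i.i.d., centered, of variance one, and independent of $H$. We assume that $|x_i|$ is distributed as a Lipschitz function of a standard Gaussian. This covers the Gaussian, Rademacher and uniform priors.

We write $u_a$ and $M_{ab}$ for blocks of vectors and matrices. Let $r_a=\|x_a\|/\sqrt n$ and $D_r=\operatorname{Diag}(r)$. Let $V$ be the $N\times K$ matrix with columns $v_a=x_a/\|x_a\|$, taking any unit vector in the block if $x_a=0$. Then
$$\frac{\tilde Y}{\sqrt N}=\beta M-\theta I,\qquad M=W+\beta VD_rPD_rV^\top,\qquad W_{ij}=\sqrt{P_{ab}/n}\,H_{ij}.$$
For a unit vector $u$, the block overlaps and the total overlap are
$$\mu=V^\top u,\qquad q(u)=\frac{\langle u,x\rangle}{\|x\|}=\frac{\langle\mu,r\rangle}{\|r\|}.$$
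Constants $c,C>0$ never depend on $L$ or $n$. Products and functions of vectors are taken entrywise.

### 2.2 Phase Transition in the Number of Blocks

The critical block size is
$$n_c=\begin{cases}L^{4-d},&d\le3,\\ \log L,&d\ge4.\end{cases}$$
For $d\le3$ we have $n/n_c=N/L^4$, so the transition is at $L\asymp N^{1/4}$ in all three dimensions.

**Theorem 2.1.** *Let $\theta>1$, and let $u$ be a unit top eigenvector of $\tilde Y$.*

1. *If $n/n_c\to\infty$, then $q(u)^2\to1-1/\theta$.*
2. *If $n/n_c\to0$, then $q(u)\to0$.*
3. *If $d\le3$ and $n\asymp n_c$, then $\limsup\mathbb E\,q(u)^2<1-1/\theta$.*

*Moreover, $\lambda_1(\tilde Y/\sqrt N)\to1$ whenever $n\gg\log L$.*

Part 2 is a special case of the following lower bound. It also covers PCA on the observed entries of $Y$ and on the whitened matrix $Y\odot\Sigma^{\odot1/2}$.

**Theorem 2.2.** *Fix $\theta>0$ and $\kappa\ge1$. For each $L$, let $D$ be any deterministic diagonal matrix. Let $A$ be any deterministic symmetric matrix with $|A_{ij}|\le\kappa$ for all $i,j$, and $|A_{ij}|\ge1/\kappa$ when $i,j$ lie in the same block. If $n/n_c\to0$, then a unit top eigenvector $u$ of $A\odot M+D$ satisfies $q(u)\to0$.*

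**Proposition 2.3.** *Let $d\le3$, $\theta>1$ and $n\gg\log L$. For every $\varepsilon>0$, a polynomial-time algorithm returns a unit vector $\hat x$ such that $q(\hat x)^2\ge1-1/\theta-\varepsilon$ with probability tending to one.*

Proposition 2.3 is proved in App. E.

The value of $n_c$ can be guessed as follows. The outlier of a cube of side $\ell$ fluctuates by $(n\ell^d)^{-1/2}$, and confining an eigenvector to that cube costs $\ell^{-2}$. The ratio $(\ell^{4-d}/n)^{1/2}$ is largest at $\ell=L$ when $d\le3$. When $d\ge4$ it does not grow with $\ell$, and localization needs a rare event, of probability $e^{-cn}$, at one of $K$ places.

## 3. Outline of the Proof

We first reduce the problem to a $K\times K$ matrix that is a random perturbation of the lattice Laplacian. We then prove the lower bound, which does not need this reduction. For the positive result, we show that the logarithm of the eigenvector depends on the noise in a Lipschitz way as long as it oscillates little. A continuity argument removes that proviso.

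### 3.1 Reduction to an Effective Matrix

Assume $\theta>1$ and $n\gg\log L$. In each block, choose an orthonormal basis starting with $v_a$. In these bases $W$ has the same law and is independent of $r$.

View $z=(W,r)$ as a point of the Euclidean space of symmetric matrices with the block support of $P$ (Frobenius norm) and vectors in $\mathbb R^K$. Its law is invariant under translations of $\mathbb T$, and it is a $Cn^{-1/2}$-Lipschitz image of a standard Gaussian vector. Hence Gaussian concentration applies to $z$, as does the Maurey–Pisier inequality [20, Thm. 2.2]:
$$\|f-\mathbb Ef\|_{L^p}\le C\sqrt{p/n}\,\big\||\partial f|\big\|_{L^p},\qquad p\ge2.\tag{3.1}$$
Here $f$ is Lipschitz and $|\partial f|(z)=\limsup_{z'\to z}|f(z')-f(z)|/\|z'-z\|$.

Split off the span of the $v_a$ and write $W=\begin{pmatrix}W_0&U^\top\\U&W_1\end{pmatrix}$. For $E>\|W\|$, put
$$G=(E-W_1)^{-1},\qquad J=\binom{I_K}{GU},\qquad F(E)=E-\beta D_rPD_r-W_0-U^\top GU.$$
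Primes denote derivatives in $E$, so $F'=J^\top J\succeq I$. By the Schur complement formula, $E-M\succeq0$ if and only if $F(E)\succeq0$, and $\ker(E-M)=J\ker F(E)$.

Let $g(E)=(E-\sqrt{E^2-4})/2$, and set
$$F_0(E)=\frac1{g(E)}-\beta P,\qquad R=F-F_0,\qquad E_*=\beta+\frac1\beta.$$
Then $F_0(E_*)=\beta(I-P)$ and $F_0'=1/(1-g^2)$. Finally, let
$$\gamma=\frac{E_*-2}{3},\qquad\mathcal I=[E_*-\gamma,E_*+\gamma],\qquad\mathcal C=\{z:\|W\|\le2+\gamma,\ \|r\|_\infty\le2\}.$$

**Proposition 3.1 (Effective matrix).**

1. *For $z\in\mathcal C$ and $E\in\mathcal I$, the $(a,b)$ blocks of $J,J',R,F'$ have norm at most $C_0e^{-c_0|a-b|}$.*
2. *For such $z,E$, let $\dot R$ be the derivative of $R$ in a unit direction $\dot z$. Then $|\dot R_{ab}|\le e^{-c_0|a-b|}s_a$ for a vector $s$ with $\|s\|_2\le C$.*
3. *We have $\|W\|\le2+o(1)$, $\|r-\mathbf 1\|_\infty\to0$ and $\sup_{\mathcal I}(\|R\|+\|R'\|)\to0$.*

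**Proof.** See App. A. ∎

The lowest eigenvalue of $F_0(E)$ vanishes at $E_*$ and has slope at least one. Part 3 therefore gives $\lambda_1(M)\to E_*$. Since $\beta E_*-\theta=1$, this is the last assertion of Theorem 2.1.

At $E=\lambda_1(M)$ we have $u=J\mu$ and $F\mu=0$. The normalization $1=\langle\mu,F'\mu\rangle$ yields
$$\|\mu\|^2\to1-1/\theta.\tag{3.2}$$
It remains to decide whether $\mu$ is spread over the torus or localized.

### 3.2 Proof of the Lower Bound in the Regime $n\ll n_c$

Here $\theta>0$ is arbitrary and we work in the original basis. Put $X=A\odot M$, and let $(\lambda,u)$ be a top eigenpair of $X+D$. We have $\|X_{ab}\|\le\|A_{ab}\odot W_{ab}\|+\kappa\beta r_ar_b$. A net argument for the first term and concentration of $r$ for the second give
$$\mathbb P(\|X_{ab}\|>s)\le Ce^{-cns}\qquad(s\ge C).\tag{3.3}$$

**Lemma 3.2 (Two distant regions).** *Let $S,S'\subset\mathbb T$ be at distance at least $\ell\ge1$, let $\delta,s>0$, and let $\mathcal N$ be a standard Gaussian. Then*
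$$\mathbb P\Big(\|\mu_S\|^2\ge\delta,\ \|\mu_{S'}\|^2\ge\delta,\ \max_{a,b}\|X_{ab}\|\le s\Big)\le\mathbb P\Big(|\mathcal N|\le\frac{Cs\sqrt N}{\delta^2\ell^2}\Big).$$

**Proof.** Call the event $\mathcal A$. Let $\mathsf g(X)\ge0$ be the amount by which the top eigenvalue of $X+D$ decreases when the rows and columns of the blocks in $S$ are deleted.

Set $\xi_a=(1-\operatorname{dist}(a,S')/\ell)_+$. The vector $\xi u=(\xi_au_a)_a$ vanishes on $S$. On $\mathcal A$ it has squared norm at least $\delta$, and the eigenvalue equation gives
$$\langle\xi u,(\lambda-X-D)\xi u\rangle=\frac12\sum_{a,b}(\xi_a-\xi_b)^2\langle u_a,X_{ab}u_b\rangle\le\frac{ds}{\ell^2}.$$
Hence $\mathsf g(X)\le\eta:=ds/(\delta\ell^2)$ on $\mathcal A$.

Let $X^+=X+t\sum_{a\in S}v_av_a^\top$ with $t=2\eta/\delta$. This shift does not affect the matrix with $S$ deleted. Using $u$ as a test vector, we get, for every realization,
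$$\mathsf g(X^+)\ge\mathsf g(X)+t\|\mu_S\|^2.$$
Consequently
$$\mathbb P(\mathcal A\mid x)\le\mathbb P(\mathsf g(X^+)>\eta\mid x)-\mathbb P(\mathsf g(X)>\eta\mid x).$$

The right side is at most the total variation distance between the conditional laws of $X^+$ and $X$. These are Gaussian with the same covariance, and every shifted entry has variance at least $1/(2\kappa^2n)$. Their Mahalanobis distance thus satisfies $\varrho\le\kappa t\sqrt{2n|S|}\le\kappa t\sqrt{2N}$. Their total variation distance is $\mathbb P(|\mathcal N|\le\varrho/2)$. ∎

**Lemma 3.3 (Small blocks).** *If $n=o(\log L)$, then $q(u)\to0$ in every dimension.*

**Proof.** See App. B. ∎

**Proof of Theorem 2.2.** By Lemma 3.3 and passage to subsequences, we may assume that $d\le3$, $n\ge c\log L$ and $N/L^4\to0$. By (3.3), $\max\|X_{ab}\|\le C$ with probability tending to one.

Fix $k$ and cut $\mathbb T$ into $k^d$ boxes with sides $L/k+O(1)$. Call a box $S$ heavy if $\|\mu_S\|\ge k^{-d}$. By Lemma 3.2, with probability tending to one any two heavy boxes touch, so there are at most $3^d$ of them. Each box has $\|r_S\|/\|r\|\to k^{-d/2}$ by the law of large numbers. Therefore
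$$|q(u)|\le\sum_S\|\mu_S\|\frac{\|r_S\|}{\|r\|}\le(3^d+1)k^{-d/2}+o(1).$$
Now let $k\to\infty$. ∎

**Proof of Theorem 2.1, part 3.** We have $q^2\le\|\mu\|^2$, and (3.2) applies. Suppose $\mathbb Eq^2\to1-1/\theta$ along a subsequence. Then $\big\|\mu-qr/\|r\|\big\|\to0$ along it.

Take two slabs $S,S'$ of width $\lfloor L/4\rfloor$ at distance at least $L/5$, and take $\delta=(1-1/\theta)/5$. For a large constant $s$, the event of Lemma 3.2 then has probability tending to one. But the bound in that lemma stays away from one, because $\sqrt N/L^2$ is bounded. ∎

### 3.3 Stability of a Slowly Varying Ground State

We return to the setting of Section 3.1. A *cube* $Q$ is a set $\{b:|b-a|\le\ell\}$, indexed by its center $a\in\mathbb T$ and its integer radius $1\le\ell\le2L$. It carries the weight $\nu_Q=\ell^{-d-1}$. Set
$$(p,\sigma_Q)=\begin{cases}\big(8,\ \sqrt{n_c\ell/L}\big),&d\le3,\\ (\log L,\ 1),&d\ge4.\end{cases}$$
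Direct summation gives, in both cases,
$$\Big(\sum_Q\nu_Q\sigma_Q^p\Big)^{1/p}\le C\sqrt{n_c/p}.\tag{3.4}$$

For $h\in\mathbb R^{\mathbb T}$, define the seminorms
$$\operatorname{osc}_Q(h)^2=\frac1{|Q|^2}\sum_{a,b\in Q}(h_a-h_b)^2,\qquad\|h\|_*=\max_Q\operatorname{osc}_Q(h),\qquad\Phi(h)^p=\sum_Q\nu_Q\operatorname{osc}_Q(h)^p.$$
Every cube coincides as a set with one of radius $\ell\le L/2$. That cube lies in all cubes centered in it with radius in $[2\ell,3\ell]$. These have comparable volume and total weight at least $c$. Hence $\|h\|_*\le C\Phi(h)$.

The seminorm $\|\cdot\|_*$ is the BMO norm. Using cubes of radius one, and then the John–Nirenberg inequality, we have
$$|h_a-h_b|\le C|a-b|\,\|h\|_*,\qquad\frac1{|Q|}\sum_{a\in Q}e^{c|h_a-\bar h_Q|/\|h\|_*}\le2,\tag{3.5}$$
where $\bar h_Q$ is the average of $h$ on $Q$.

**Proposition 3.4 (Elliptic estimate).** *The following holds for all sufficiently small constants $\delta_0>0$. Let $\mathsf F$ be a symmetric $K\times K$ matrix with*
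$$|\mathsf F_{ab}+\beta P_{ab}|\le\min\big(\delta_0,C_0e^{-c_0|a-b|}\big)\qquad(a\ne b).$$
*Suppose that $\mathsf F\psi=0$, where $\psi=e^\phi$ and $\|\phi\|_*\le\delta_0$. If $\mathsf F(\psi h)=\psi f$, then for every cube $Q$,*
$$\operatorname{osc}_Q(h)\le C\sigma_Q\|f\|_2,\qquad\max_{a,b\in Q}|h_a-h_b|\le C\sqrt p\,\sigma_Q\|f\|_2.$$
*In particular, taking $f=0$, the vector $\psi$ spans $\ker\mathsf F$.*

**Proof.** See App. C. ∎

Fix a small such $\delta_0<\gamma$. Let $\mathcal G$ be the set of interior points of $\mathcal C$ at which $\sup_{\mathcal I}\|R\|<\delta_0$. We switch the disorder on gradually by setting
$$F_t=F_0+tR,\qquad0\le t\le1.$$
Since $F_t'\succeq I$, for $z\in\mathcal G$ the lowest eigenvalue of $F_t(E)$ has a unique zero $E_t$ in the interior of $\mathcal I$. This zero is continuous in $(t,z)$, and $E_1=\lambda_1(M)$.

If $\ker F_t(E_t)$ is spanned by a positive vector, write that vector as $e^\phi$ with $\sum_a\phi_a=0$, and put $\Phi_t(z)=\Phi(\phi)$. Otherwise put $\Phi_t(z)=\infty$. Choose a constant $\delta>0$ such that $\Phi(\phi)\le\delta$ implies $\|\phi\|_*\le\delta_0$.

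**Lemma 3.5 (Response to the noise).** *In $[0,1]\times\mathcal G$, the set $\{\Phi_t<\infty\}$ is open, $\phi$ is smooth on it, and the set $\{\Phi_t\le\delta\}$ is closed. On the latter set, the derivative of $\phi$ in any unit direction $\dot z$ satisfies*
$$\operatorname{osc}_Q(\dot\phi)\le C\sigma_Q,\qquad\max_{a,b\in Q}|\dot\phi_a-\dot\phi_b|\le C\sqrt p\,\sigma_Q.$$

**Proof.** See App. D. ∎

### 3.4 Proof of the Overlap Formula in the Regime $n\gg n_c$

For $d\ge2$, the disorder can shift the eigenvalue by much more than the gap $L^{-2}$. The argument below never needs to compute this shift, because translation invariance centers the increments of $\phi$ exactly.

**Cutoffs —** By Proposition 3.1, $\sup_{\mathcal I}\|R\|$ is $C$-Lipschitz on the convex set $\mathcal C$. By part 3 of that proposition, there is then a constant $k$ such that $\operatorname{dist}(z,\mathcal G^c)\ge2/k$ with probability tending to one. Define
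$$\chi_0=\min\{1,(k\operatorname{dist}(z,\mathcal G^c)-1)_+\},\qquad Z_t=\chi_0\min(\Phi_t/\delta,1),\qquad\chi=\chi_0-Z_t.$$
A product with a vanishing cutoff is set to zero. These three functions are translation invariant, and $\mathbb P(\chi_0=1)\to1$.

By Lemma 3.5 and (3.4), they are Lipschitz on the whole space, with constant $\Lambda=C\sqrt{n_c/p}$. The support $\mathcal S$ of $\chi$ lies in $\mathcal G\cap\{\Phi_t\le\delta\}$.

**A small oscillation is very small —** By translation invariance, $\mathbb E[\chi(\phi_a-\phi_b)]=0$. Inequality (3.1) with exponent two and Lemma 3.5 give, for $a,b\in Q$,
$$\mathbb E[\chi^2(\phi_a-\phi_b)^2]\le\frac Cn\Big(p\sigma_Q^2+\Lambda^2\,\mathbb E[\mathbf 1_{\mathcal S}(\phi_a-\phi_b)^2]\Big).$$
Averaging over $a,b\in Q$ bounds the second moment, and hence the mean, of $\chi\operatorname{osc}_Q(\phi)$. For its deviation from the mean, use (3.1) with exponent $p$ and the bound
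$$|\partial(\chi\operatorname{osc}_Q(\phi))|\le C\sigma_Q+\Lambda\mathbf 1_{\mathcal S}\operatorname{osc}_Q(\phi).$$
Together these give
$$\|\chi\operatorname{osc}_Q(\phi)\|_{L^p}\le C\sqrt{p/n}\,\big(\sigma_Q+\Lambda\|\mathbf 1_{\mathcal S}\operatorname{osc}_Q(\phi)\|_{L^p}\big).$$
Take the $\ell^p(\nu)$ norm over $Q$. By (3.4), and because $\Phi_t\le\delta$ on $\mathcal S$,
$$\|\chi\Phi_t\|_{L^p}\le C\sqrt{p/n}\,\big(\sqrt{n_c/p}+\Lambda\delta\big)\le C\sqrt{n_c/n}.\tag{3.6}$$

**Continuity in the disorder —** Let $m(t)=\mathbb EZ_t$. It is continuous by Lemma 3.5 and dominated convergence. Also $m(0)=0$, since $\ker(I-P)$ consists of the constants.

On $\{\chi_0=1\}$ we have $Z_t(1-Z_t)=\chi\Phi_t/\delta$. By (3.6) and (3.1), uniformly in $t$,
$$m(t)(1-m(t))=\mathbb E[Z_t(1-Z_t)]+\operatorname{Var}Z_t\le C\sqrt{\frac{n_c}n}+\mathbb P(\chi_0\ne1)+\frac{C\Lambda^2}n=o(1).$$
For large $L$, the function $m$ therefore never reaches $1/2$. It follows that $m(1)\to0$, so $\Phi_1\to0$ in probability.

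Thus, with probability tending to one, $\mu$ is proportional to $e^\phi$, where $\sum_a\phi_a=0$ and $\|\phi\|_*\to0$. By (3.5), $K^{-1}\|e^\phi-\mathbf 1\|^2\to0$. Since $\|r-\mathbf 1\|_\infty\to0$, we get $q(u)^2/\|\mu\|^2\to1$. With (3.2), this proves part 1 of Theorem 2.1. ∎

## 4. Conclusion

On a lattice, the overlap guarantee of [17] extends to $o(N^{d/4})$ blocks for $d\le3$ and to $o(N/\log N)$ blocks for $d\ge4$. Neither scale can be improved. Below dimension four there is a polynomial range of $K$ in which the outlier is at one and estimation is easy, yet the top eigenvector has vanishing overlap.

We have not found the limiting law of the overlap when $n\asymp n_c$. For $d\le3$ we expect it to be given by the ground state of the continuum Anderson Hamiltonian [14], as in the one-dimensional result of [7]. Theorem 2.2 does not cover weights with unbounded ratios, and the positive result relies on translation invariance.

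## References

1. E. Abbe, L. Massoulié, A. Montanari, A. Sly, N. Srivastava. Group synchronization on grids. *Math. Stat. Learn.* 1 (2018).
2. B. Au. BBP phenomena for deformed random band matrices. Preprint, 2023.
3. J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33 (2005).
4. A. S. Bandeira, G. Cipolloni, D. Schröder, R. van Handel. Matrix concentration inequalities and free probability II. arXiv:2406.11453.
5. A. S. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44 (2016).
6. J. L. Cardy. Electron localisation in disordered systems and classical solutions in Ginzburg–Landau field theory. *J. Phys. C* 11 (1978).
7. S. Chakraborty, K. Luh. An $n^{3/5}$ localization-delocalization transition at the upper spectral edge of band random graphs. arXiv:2612.22704.
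8. S. Chatterjee. A general method for lower bounds on fluctuations of random variables. *Ann. Probab.* 47 (2019).
9. R. Coifman, R. Rochberg, G. Weiss. Factorization theorems for Hardy spaces in several variables. *Ann. of Math.* 103 (1976).
10. D. De, D. Kunisky. Computational and statistical lower bounds for low-rank estimation under general inhomogeneous noise. arXiv:2510.08541.
11. A. El Alaoui. Efficient $\mathbb Z_2$ synchronization on $\mathbb Z^d$ under symmetry-preserving side information. Preprint, 2021.
12. R. Geng, Z. He, D.-Z. Liu, G. Zou. BBP transition for deformed inhomogeneous random matrices. arXiv:2610.24796.
13. A. Gloria, F. Otto. An optimal variance estimate in stochastic homogenization of discrete elliptic equations. *Ann. Probab.* 39 (2011).
14. C. Labbé. The continuous Anderson Hamiltonian in $d\le3$. *J. Funct. Anal.* 277 (2019).
15. P. Linares, F. Otto, M. Tempelmayr, P. Tsatsoulis. A diagram-free approach to the stochastic estimates in regularity structures. *Invent. Math.* 237 (2024).
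16. E. Lorist. On pointwise $\ell^r$-sparse domination in a space of homogeneous type. *J. Geom. Anal.* 31 (2021).
17. P. Mergny, J. Ko, F. Krzakala. Spectral phase transition and optimal PCA in block-structured spiked models. arXiv:2403.03695.
18. B. Muckenhoupt, R. Wheeden. Weighted norm inequalities for fractional integrals. *Trans. Amer. Math. Soc.* 192 (1974).
19. A. Pak, J. Ko, F. Krzakala. Optimal algorithms for the inhomogeneous spiked Wigner model. arXiv:2302.06665.
20. G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206 (1986).
21. G. Slade. *The Lace Expansion and its Applications.* Lecture Notes in Math. 1879 (2006).

## A. Proof of Prop. 3.1 (Properties of the Effective Matrix)

**Part 1.** The series $G=\sum_kE^{-k-1}W_1^k$ and its derivative in $E$ converge geometrically, uniformly on $\mathcal C\times\mathcal I$. Also $(W_1^k)_{ab}=0$ for $k<|a-b|$. Thus $G$ and $G'$ decay exponentially. All other factors are bounded and couple only equal or neighbouring blocks.

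**Part 2.** Differentiation gives
$$\dot R=-\beta(D_{\dot r}PD_r+D_rPD_{\dot r})-J^\top\dot WJ.$$
Put $\tau_y=|\dot r_y|+\sum_{y'}\|\dot W_{yy'}\|_{\mathrm F}$, so that $\|\tau\|_2\le C$. By part 1,
$$|\dot R_{ab}|\le C\sum_ye^{-c|a-y|-c|y-b|}\tau_y\le Ce^{-c|a-b|/2}\sum_ye^{-c|a-y|/2}\tau_y.$$
Young's convolution inequality gives the claim, after decreasing $c_0$.

**Part 3.** We use [5, Thm. 1.1]. It states that a symmetric matrix with independent centered Gaussian entries satisfies
$$\mathbb E\|W\|\le(2+\varepsilon)\max_i\Big(\sum_j\mathbb EW_{ij}^2\Big)^{1/2}+C_\varepsilon\max_{i,j}(\mathbb EW_{ij}^2)^{1/2}\sqrt{\log N}.$$
Since $\log N=o(n)$, concentration gives $\|W\|\le2+o(1)$. Concentration and union bounds also give $\|r-\mathbf 1\|_\infty\to0$ and $\|W_0\|\to0$.

Next,
$$R=\beta(P-D_rPD_r)-W_0-\sum_{k\ge0}E^{-k-1}\big(U^\top W_1^kU-m_kI\big),$$
where the $m_k$ are the semicircle moments. By geometric convergence, it suffices to show that each matrix $U^\top W_1^kU-m_kI$ tends to zero in norm. Its range is at most $k+2$, so uniform convergence of its entries is enough.

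Given $W_1$, the entry $(U^\top W_1^kU)_{ab}$ has variance at most $C\|W_1\|^{2k}/n$ and mean
$$\mathbf 1_{a=b}\sum_yP_{ay}\,n^{-1}\operatorname{Tr}(W_1^k)_{yy}.$$
Each of these normalized traces involves boundedly many blocks. It tends to $m_k$ by Wigner's moment computation, in which every tree has weight one because $P$ is stochastic. So each entry converges in probability to $m_k\mathbf 1_{a=b}$. Up to translation there are only boundedly many nonzero entries to consider.

Finally, each entry is $C_k$-Lipschitz on $\mathcal C$. A Lipschitz extension has median $m_k\mathbf 1_{a=b}+o(1)$, and deviates from it by $\varepsilon$ with probability at most $2e^{-c_kn\varepsilon^2}$. A union bound over $O(K)$ entries concludes. ∎

## B. Proof of Lem. 3.3 (Blocks of Sublogarithmic Size)

Fix $\varepsilon\in(0,1)$ and $T>0$. Let $S\subset[N]$ consist of the $\lceil\varepsilon N\rceil$ indices with the largest $D_{ii}$. Testing with coordinate vectors gives
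$$\lambda\ge\max_{j\notin S}D_{jj}+\max_{i\in S}X_{ii}.$$

With probability tending to one, at least a third of the $i\in S$ have $x_i^2\le2$. Given $x$, the corresponding $X_{ii}$ are independent Gaussians with bounded means and variances at least $1/(\kappa^2n)$. Since $\log N/n\to\infty$, their maximum tends to infinity. So, with probability tending to one, $\lambda-D_{jj}\ge T$ for all $j\notin S$.

On this event put $y_j=x_j/(\lambda-D_{jj})$ for $j\notin S$, and $y_j=0$ for $j\in S$. The eigenvalue equation gives $\sum_{j\notin S}x_ju_j=\langle Xy,u\rangle$. Hence
$$|\langle x,u\rangle|\le\|x_S\|+\frac CT\Big(\sum_{a,b}\|X_{ab}\|^2\|x_b\|^2\Big)^{1/2}.$$
The sum has $O(K)$ nonzero terms, and its expectation is at most $CN$ by (3.3) and Cauchy–Schwarz. Also $\|x_S\|^2/\|x\|^2\to\varepsilon$. Apply Markov's inequality, then let $T\to\infty$ and $\varepsilon\to0$. ∎

## C. Proof of Prop. 3.4 (Elliptic Estimate)

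**Weighted inequalities —** Let $\nabla h(a,j)=h_{a+e_j}-h_a$. Let $\Gamma$ be the pseudo-inverse of $\nabla^*\nabla$, and let $\Pi=\nabla\Gamma\nabla^*$ be the orthogonal projection onto gradients. The convolution kernel of $\Gamma$ satisfies the standard bounds
$$|\nabla^j\Gamma(a)|\le C(1+|a|)^{2-d-j},\qquad j=1,2,3.\tag{C.1}$$
They follow by integrating in time the bound $C(1+\sqrt t+|a|)^{-d-j}$ for the $j$-th differences of the heat kernel. The exception is $d=j=1$, where $\nabla\Gamma$ is explicit.

Fix $1<s<\bar s<\infty$ and define $\alpha$ by $\alpha/d=1/s-1/\bar s$. Let $I_\alpha$ have kernel $(1+|a-b|)^{\alpha-d}$. There are $c,C$, depending only on $d,s,\bar s$, such that $\|\varphi\|_*\le c$ implies
$$\|e^{-\varphi}\Pi e^\varphi\|_{\bar s\to\bar s}\le C,\qquad\|e^{-\varphi}I_\alpha e^\varphi\|_{s\to\bar s}\le C.\tag{C.2}$$
These are instances of two classical theorems.

- An $L^2$-bounded Calderón–Zygmund operator on a doubling space is bounded on $L^{\bar s}(v)$ for every weight $v\in A_{\bar s}$; see [16]. For a given exponent, the bound depends only on the $L^2$ norm and on the doubling, kernel and $A_{\bar s}$ constants. By (C.1), this applies to the components of $\Pi$, uniformly in $L$.
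- On $\mathbb R^d$, the fractional integral satisfies $\|vI_\alpha f\|_{\bar s}\le C\|vf\|_s$ whenever $\sup_Q(\operatorname{avg}_Qv^{\bar s})^{1/\bar s}(\operatorname{avg}_Qv^{-s'})^{1/s'}$ is bounded, where $s'$ is the conjugate exponent [18]. As the kernel is positive, this transfers to $\mathbb T$: extend $v$ periodically and $f$ to $3^d$ periods, both as piecewise constant functions.

The required conditions on $v=e^{-\bar s\varphi}$ and $v=e^{-\varphi}$ follow from (3.5).

Put $w=\psi^2=e^{2\phi}$, acting on the edge $(a,j)$ as multiplication by $w_a$. As in [9], consider the entire function $\zeta\mapsto e^{-\zeta\phi}\Pi e^{\zeta\phi}$. By (C.2), it is bounded by $C$ for $|\zeta|\le c/\delta_0$. The Schwarz lemma at $\zeta=2$ gives
$$\|w^{-1}\Pi w-\Pi\|_{\bar s\to\bar s}\le C\delta_0.\tag{C.3}$$

**Divergence form —** Since $\mathsf F\psi=0$, for all $h,k\in\mathbb R^{\mathbb T}$,
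$$\langle\psi k,\mathsf F(\psi h)\rangle=-\frac12\sum_{a\ne b}\mathsf F_{ab}\psi_a\psi_b(k_a-k_b)(h_a-h_b).$$
Expand each difference along a fixed shortest lattice path from $a$ to $b$. This gives
$$\psi\,\mathsf F(\psi h)=\frac\beta{4d}\nabla^*w(I+\mathcal E)\nabla h,\tag{C.4}$$
for a matrix $\mathcal E$ indexed by edges. We claim that its absolute row and column sums are at most $C\sqrt{\delta_0}$.

The term $-\beta P$ contributes to $\mathcal E$ the diagonal entries $\psi_{a+e_j}/\psi_a-1=O(\delta_0)$. For the remainder, consider the pairs with $|a-b|=m$. They satisfy $|\mathsf F_{ab}+\beta P_{ab}|\le C\sqrt{\delta_0}e^{-c_0m/2}$. Each path has at most $dm$ edges, and at most $Cm^{2d}$ paths use a given edge. Along such a path, $\psi_a\psi_b/w\le e^{C\delta_0m}$ by (3.5). Summing over $m$ proves the claim for small $\delta_0$. In particular, $\|\mathcal E\|_{\bar s\to\bar s}\le C\sqrt{\delta_0}$.

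The left side of (C.4) equals $wf$. Apply $w^{-1}\nabla\Gamma$ and use $\Pi\nabla h=\nabla h$ to get
$$(I+\mathcal B)\nabla h=\frac{4d}\beta w^{-1}\nabla\Gamma wf,\qquad\mathcal B=(w^{-1}\Pi w-\Pi)+w^{-1}\Pi w\,\mathcal E.$$
For the finitely many exponents used below, (C.2) and (C.3) give $\|\mathcal B\|_{\bar s\to\bar s}\le1/2$ once $\delta_0$ is small. Therefore
$$\nabla h=Tf,\qquad T=\frac{4d}\beta(I+\mathcal B)^{-1}w^{-1}\nabla\Gamma w.$$

**Dimensions $d\le3$ —** By (C.1), the kernel of $\nabla\Gamma$ is dominated by that of $CL^{1-d/3}I_{d/3}$. So (C.2) gives $\|\nabla h\|_6\le CL^{1-d/3}\|f\|_2$. Apply Morrey's inequality to the multilinear interpolation of $h$. For $a,b$ in a cube of radius $\ell$,
$$|h_a-h_b|\le C\ell^{1-d/6}\|\nabla h\|_6\le CL^{2-d/2}(\ell/L)^{1/2}\|f\|_2=C\sigma_Q\|f\|_2.$$

**Dimensions $d\ge5$ —** With $\alpha=1$ we get $\|\nabla h\|_{2d/(d-2)}\le C\|f\|_2$. Let $k_a=\nabla\Gamma\mathbf 1_{\{a\}}$, so that
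$$h_a-\bar h_{\mathbb T}=\langle k_a,\nabla h\rangle.\tag{C.5}$$
Since $d>4$, (C.1) gives $\|k_a\|_{2d/(d+2)}\le C$. Hölder's inequality yields $\max_{a,b}|h_a-h_b|\le C\|f\|_2$.

**Dimension $d=4$ —** With $\alpha=1$, the operator $T$ is bounded from $\ell^2$ to $\ell^4$, from $\ell^{3/2}$ to $\ell^{12/5}$, and from $\ell^3$ to $\ell^{12}$. The Poincaré and Hölder inequalities on $Q$ give
$$\operatorname{osc}_Q(h)\le C\|\nabla h\|_4\le C\|f\|_2.$$

For the pointwise bound, write $k_a=\sum_jk^{(j)}$, where $k^{(j)}$ is the restriction to $2^j\le1+|b-a|<2^{j+1}$. By duality and (C.1),
$$\|T^*k^{(j)}\|_3\le C\|k^{(j)}\|_{12/7}\le C2^{-2j/3},\qquad\|T^*k^{(j)}\|_{3/2}\le C\|k^{(j)}\|_{12/11}\le C2^{2j/3}.$$
Hölder's inequality gives $|\langle T^*k^{(i)},T^*k^{(j)}\rangle|\le C2^{-2|i-j|/3}$. There are $O(\log L)$ scales, so $\|T^*k_a\|_2^2\le C\log L$. By (C.5),
$$|h_a-\bar h_{\mathbb T}|=|\langle T^*k_a,f\rangle|\le C\sqrt p\,\|f\|_2.\qquad∎$$

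## D. Proof of Lem. 3.5 (Response of the Ground State to the Noise)

Where the lowest eigenvalue of $F_t(E)$ is simple, it and its eigenvector are smooth in $(t,z,E)$. Its derivative in $E$ is at least one. The implicit function theorem gives the openness and smoothness claims.

For closedness, take a sequence in $\{\Phi_t\le\delta\}$ that converges in $[0,1]\times\mathcal G$. The corresponding vectors $\phi$ are bounded, so a subsequence converges. Its limit satisfies $\Phi(\phi)\le\delta$ and $F_t(E_t)e^\phi=0$. By Proposition 3.4, $e^\phi$ spans the kernel, so the limit point belongs to the set.

Now suppose $\Phi_t\le\delta$ and put $\psi=e^\phi$. Differentiating $F_t(E_t)\psi=0$ in the direction $\dot z$ gives
$$F_t(E_t)(\psi\dot\phi)=\psi(f_1+\dot E_tf_2),\qquad f_1=-\frac{t\dot R\psi}\psi,\qquad f_2=-\frac{F_t'\psi}\psi.$$
By (3.5), $\psi_b/\psi_a\le e^{c_0|a-b|/2}$ for small $\delta_0$. Proposition 3.1 then gives $\|f_1\|_2\le C$ and $\|f_2\|_\infty\le C$.

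Pair the equation with $\psi$. The left side vanishes, and $F_t'\succeq I$, so
$$|\dot E_t|\le\frac{\|\psi^2\|_2\,\|f_1\|_2}{\|\psi\|_2^2}\le\frac C{\sqrt K}.$$
Here we used $\sum_ae^{4\phi_a}\le2K$, from (3.5), and $\sum_ae^{2\phi_a}\ge K$, from Jensen's inequality. Thus $\|f_1+\dot E_tf_2\|_2\le C$, and Proposition 3.4 with $h=\dot\phi$ concludes. ∎

## E. Proof of Prop. 2.3 (Efficient Recovery in the Localized Phase)

**The estimator —** Fix a small $s\in(0,\gamma)$, put $E=E_*+s$, and compute $\mathcal K=(E-M)^{-2}$. Let $\hat y_a$ be a unit top eigenvector of the diagonal block $\mathcal K_{aa}$. Choose the signs along a spanning tree of $\mathbb T$ so that $\langle\hat y_a,\mathcal K_{ab}\hat y_b\rangle\ge0$ on its edges. Return $\hat x=K^{-1/2}(\hat y_a)_a$.

**Analysis —** The constants below do not depend on $s$. The Schur complement formula reads
$$(E-M)^{-1}=JF^{-1}J^\top+(0\oplus G).$$
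Differentiate in $E$, and use $F_0(E)\succeq sI$ together with Proposition 3.1. In operator norm,
$$\mathcal K=F_0'\,JF_0^{-2}J^\top-J'F_0^{-1}J^\top-JF_0^{-1}J'^\top+(0\oplus G^2)+o(1),$$
where $F_0'$ is a scalar in $[1,C]$.

The Fourier symbol of $F_0(E)$ is comparable to $s+|k|^2$ on $[-\pi,\pi]^d$. So for large $L$,
$$\omega:=(F_0^{-2})_{00}\ge cs^{d/2-2},$$
which diverges as $s\to0$ because $d\le3$. Each row of $F_0^{-1}$ has norm $\sqrt\omega$, so $|(F_0^{-1})_{ab}|\le\sqrt\omega$. The inequality $1-\cos t\le t^2$ also gives
$$|(F_0^{-2})_{ab}-\omega|\le C|a-b|^2(F_0^{-1})_{00}\le C|a-b|^2\sqrt\omega.$$

Let $y=J\mathbf 1$. Then $\langle y_a,v_a\rangle=1$ and $1\le\|y_a\|\le C$. By the exponential decay of $J$ and $J'$,
$$\max_{|a-b|\le1}\Big\|\frac{\mathcal K_{ab}}{\omega F_0'}-y_ay_b^\top\Big\|\le\frac C{\sqrt\omega}+o(1).$$
For small $s$, it follows that $\hat y_a=\pm y_a/\|y_a\|+O(\omega^{-1/2})$ uniformly in $a$, with one common sign. The relative spectral gaps are bounded below, so computing the eigenvectors to fixed precision suffices.

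By Jensen's inequality and $\|r-\mathbf 1\|_\infty\to0$,
$$|q(\hat x)|\ge\frac1K\sum_a\frac1{\|y_a\|}-\frac C{\sqrt\omega}-o(1)\ge\Big(\frac{\langle\mathbf 1,F'(E)\mathbf 1\rangle}K\Big)^{-1/2}-\frac C{\sqrt\omega}-o(1).$$
The first term on the right tends to $(1-g(E)^2)^{1/2}$. As $s\to0$, this tends to $(1-1/\theta)^{1/2}$ and $\omega\to\infty$. Choosing $s$ small in terms of $\varepsilon$ completes the proof. ∎
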